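# Natural Gas Flow Equations with Compressor Fuel: Non-Uniqueness and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state gas flow (GF) equations with fixed compression ratios are known to have at most one solution. This guarantee neglects the gas that compressors burn, and we show that it does not extend to any positive fuel fraction. Our model has one fixed-pressure reference node and fuel proportional to compressor flow. Uniqueness holds for all friction, injection, and reference pressure data if and only if no cycle avoiding the reference node has a pressure gain above one and a fuel gain below one. Take any two compressors of which the one with the higher ratio burns the smaller fraction. Adding only pipes and fixed injections yields networks with $P$ edges and $2^{\Omega(P)}$ isolated solutions, which is optimal up to the constant in the exponent. Deciding feasibility is NP-hard with these two compressors, for data encoded in binary. With arbitrarily many compressors of the same two types, it is complete for the existential theory of the reals. For networks with a single supplier, bounded ratios, a bounded pressure range, and no circulation, the smallest example with two solutions at total fuel fraction $\kappa$ has $\Theta(\log(1/\kappa))$ edges.

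## I. Introduction

Monitoring and planning a natural gas network require computing its pressures and flows from the injections, the compression ratios, and a reference pressure. This is the *gas flow* (GF) problem. If it has at most one solution, then any solver that converges has found the state of the network.

Singh and Kekatos proved uniqueness on arbitrary topologies with multiplicative compressors [1]. They also gave a mixed-integer second-order cone program (MI-SOCP) whose binary variables encode flow directions. Uniqueness has since been extended to several fixed-pressure nodes [2], general monotone friction laws [3], and non-ideal gases [4]. Reference [5] adds existence once the sign constraints are dropped. Hardness is known for problems involving decisions, such as which edges to switch on [6], but the GF problem involves none.

In [1]–[5], a compressor delivers all the gas it receives. Many real compressors are driven by gas tapped from the line [7], and gas-electric flow studies model this withdrawal [8]. It is neglected in [4] on the grounds that it is below $0.5\%$ of the flow. We are not aware of earlier work on whether uniqueness survives it.

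This work settles the question for fuel proportional to flow, and makes three contributions. First, Section III identifies exactly the networks to which the theorem of [1] extends. Second, Section IV shows that beyond them, two compressors already cause exponentially many solutions and NP-hardness, while many compressors can encode any system of quadratic equations on a cube. Both constructions work for arbitrarily small fuel fractions and have known flow directions. Third, Section V gives a transmission line with one supplier, one consumer, and two steady states. A bound from Section III shows that its size is of optimal order.

Several tools are borrowed. Deciding uniqueness from the signs in a determinant expansion is classical for transistor circuits [9] and reaction networks [10]. Playing two nearly identical networks against each other follows Disser and Skutella [11], who built on Zadeh's piecewise-linear flow examples [12]. Representing signed weights by pairs of nodes is due to Gremban [13]. Chebyshev polynomials were used to show NP-hardness of univariate root finding in [14].

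*Notation:* Vectors and matrices are set in boldface, and sets in calligraphic letters. We write $w(x):=x|x|$. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\vartheta)=\cos d\vartheta$. In complexity statements, all data are rational and encoded in binary. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

## II. Gas Flow Problem with Fuel

Let $\mathcal G=(\mathcal N,\mathcal P)$ be a connected directed graph with $N$ nodes and $P$ edges. Parallel edges are allowed. Node $n$ has squared pressure $\psi_n$, called pressure for short. The pressure $\psi_r$ of the reference node $r$ is given, as are the injections $q_n$ of all other nodes. Node $r$ supplies the balance, including the fuel.

Edge $\ell=(m,n)$ has a friction coefficient $a_\ell>0$, a ratio $\alpha_\ell$, and a *fuel factor* $\gamma_\ell$. It takes $\gamma_\ell\phi_\ell$ from node $m$ and delivers $\phi_\ell$ to node $n$. A pipe has $\alpha_\ell=\gamma_\ell=1$. A compressor $\ell\in\mathcal P_a$ has $\alpha_\ell>1$ and $\gamma_\ell\ge1$, so it burns $(\gamma_\ell-1)\phi_\ell$. An electric drive has $\gamma_\ell=1$. As in [1], every compressor is followed by a lossy pipe, and we merge the two into one edge.

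**Definition 1.** The GF problem is to find $(\boldsymbol\phi,\boldsymbol\psi)$ satisfying

$$
q_n=\sum_{\ell=(n,k)}\gamma_\ell\phi_\ell-\sum_{\ell=(k,n)}\phi_\ell,\qquad \forall n\ne r, \tag{1a}
$$

$$
\alpha_\ell\psi_m-\psi_n=a_\ell\,w(\phi_\ell),\qquad \forall \ell=(m,n)\in\mathcal P, \tag{1b}
$$

$$
\psi_n\ge0\quad\forall n\in\mathcal N,\qquad \phi_\ell\ge0\quad\forall\ell\in\mathcal P_a. \tag{1c}
$$

Setting all $\gamma_\ell=1$ gives the model of [1]. Fuel proportional to the adiabatic compression power [7] corresponds to

$$
\gamma_\ell=1+\epsilon(\alpha_\ell^{\theta}-1),\qquad 0<\epsilon<1,\quad\theta>0. \tag{2}
$$

**Remark 1.** Two compressors in series, with no injection between them, act as one compressor with ratio $\alpha_1\alpha_2$, fuel factor $\gamma_1\gamma_2$, and friction $\alpha_2\gamma_2^2a_1+a_2$. The intermediate pressure is nonnegative whenever the outlet pressure and flow are. Longer chains reduce in the same way.

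## III. Uniqueness of the GF Solution

Give a cycle $\mathcal C$ an arbitrary direction. For $\ell\in\mathcal C$, let $n^{\mathcal C}_\ell=+1$ if the edge agrees with this direction, and $-1$ otherwise. The *pressure gain* and the *fuel gain* of the cycle are

$$
\alpha(\mathcal C):=\prod_{\ell\in\mathcal C}\alpha_\ell^{\,n_\ell^{\mathcal C}},\qquad 
\gamma(\mathcal C):=\prod_{\ell\in\mathcal C}\gamma_\ell^{\,n_\ell^{\mathcal C}}.
$$

We call $\mathcal C$ *discordant* if $(\alpha(\mathcal C)-1)(\gamma(\mathcal C)-1)<0$. This does not depend on the direction. For example, two parallel compressors form a discordant cycle when the one with the higher ratio burns the smaller fraction.

Let $\mathbf A_\alpha$ be the matrix whose row $\ell=(m,n)$ has $\alpha_\ell$ in column $m$ and $-1$ in column $n$, with column $r$ deleted. Define $\mathbf A_\gamma$ likewise. Call $\mathcal B\subseteq\mathcal P$ a *basis* if, in the graph $(\mathcal N,\mathcal B)$, the component of $r$ is a tree and every other component has exactly one cycle. Such sets are familiar from generalized flows [15, Ch. 15].

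**Lemma 1.** *For $\mathbf c\in\mathbb R^P$, the matrix $\mathbf M(\mathbf c):=\mathbf A_\gamma^\top\operatorname{diag}(\mathbf c)\mathbf A_\alpha$ satisfies*

$$
\det\mathbf M(\mathbf c)=\sum_{\text{bases }\mathcal B}m_{\mathcal B}\prod_{\text{cycles }\mathcal C\subseteq\mathcal B}(\alpha(\mathcal C)-1)(\gamma(\mathcal C)-1)\prod_{\ell\in\mathcal B}c_\ell \tag{3}
$$

*where $m_{\mathcal B}$ does not depend on $\mathbf c$ and $1\le m_{\mathcal B}\le\prod_{\ell\in\mathcal P}\alpha_\ell\gamma_\ell$.*

*Proof.* By the Cauchy–Binet formula, each set $\mathcal B$ of $N-1$ edges contributes $\det\mathbf A_\alpha[\mathcal B]\det\mathbf A_\gamma[\mathcal B]\prod_{\ell\in\mathcal B}c_\ell$. Both submatrices split into blocks along the components of $(\mathcal N,\mathcal B)$. They are singular unless all blocks are square, that is, unless $\mathcal B$ is a basis.

For a basis, repeatedly expand both determinants along the column of a leaf other than $r$. Each step contributes $1$ or $\alpha_\ell\gamma_\ell$ to their product, and in the end only the cycles remain. The block of $\mathcal C$ in $\mathbf A_\alpha$ has determinant $\pm(\alpha(\mathcal C)-1)\prod_{\ell:\,n^{\mathcal C}_\ell=-1}\alpha_\ell$. The same formula holds for $\mathbf A_\gamma$, with the same sign. Hence $m_{\mathcal B}$ is a product of $\alpha_\ell\gamma_\ell$ over a subset of $\mathcal B$. ∎

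**Theorem 1.** *Fix $\mathcal G$, $r$, and all $\alpha_\ell,\gamma_\ell$. Problem (1) has at most one solution for every choice of $(\mathbf a,\mathbf q,\psi_r)$ if and only if every discordant cycle contains $r$.*

*Proof.* Suppose every discordant cycle contains $r$, and take two solutions $(\boldsymbol\phi,\boldsymbol\psi)$ and $(\tilde{\boldsymbol\phi},\tilde{\boldsymbol\psi})$. Let $\mathbf v$ be $\tilde{\boldsymbol\psi}-\boldsymbol\psi$ without its $r$-th entry. Since $w$ is strictly increasing, (1b) gives a vector $\mathbf c>\mathbf 0$ with

$$
\tilde{\boldsymbol\phi}-\boldsymbol\phi=\operatorname{diag}(\mathbf c)\mathbf A_\alpha\mathbf v. \tag{4}
$$

Then (1a) yields $\mathbf M(\mathbf c)\mathbf v=\mathbf 0$. The cycles of a basis avoid $r$, so all terms of (3) are nonnegative. The terms of spanning trees are positive. Thus $\mathbf v=\mathbf 0$, and the solutions coincide.

Conversely, let $\mathcal C$ be discordant and avoid $r$. Identify its nodes with $r$ and take a spanning tree of the resulting graph. Together with $\mathcal C$, these edges form a basis of $\mathcal G$ with a negative coefficient in (3). Any nonzero term of (3) dominates when $c_\ell$ is large on its basis and equal to one elsewhere. So the determinant takes both signs, and there are $\mathbf c>\mathbf 0$ and $\mathbf v\neq\mathbf 0$ with $\mathbf M(\mathbf c)\mathbf v=\mathbf 0$.

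Put $\boldsymbol\psi=\mathbf 1$, and obtain $\tilde{\boldsymbol\psi}$ by adding $\mathbf v$ at the non-reference nodes. Let $y_\ell$ and $\tilde y_\ell$ be the corresponding left-hand sides of (1b). On compressors, $y_\ell=\alpha_\ell-1>0$. Scale $\mathbf v$ down so that $\tilde y_\ell>0$ there too, and $\tilde{\boldsymbol\psi}>\mathbf 0$. Define $a_\ell>0$ by

$$
\frac{w^{-1}(\tilde y_\ell)-w^{-1}(y_\ell)}{\sqrt{a_\ell}}=c_\ell(\tilde y_\ell-y_\ell),
$$

taking $a_\ell=1$ if $\tilde y_\ell=y_\ell$. The two flow vectors determined by (1b) satisfy (1c) and (4). They therefore produce the same injections in (1a). ∎

Without fuel there are no discordant cycles, and Theorem 1 recovers [1, Th. 1]. The next result treats few compressors, and compressors that share a fuel law.

**Corollary 1.** *Uniqueness holds on networks with at most one compressor. Suppose next that $\gamma_\ell=g(\alpha_\ell)$ for all compressors, where $g:(1,\infty)\to[1,\infty)$.*

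*a) Uniqueness holds on all networks if and only if $g(\alpha)=\alpha^\nu$ for some $\nu\ge0$.*

*b) Under the law (2), uniqueness holds with two compressors and can fail with three.*

*Proof.* A cycle with at most one compressor is not discordant.

a) A power law gives $\gamma(\mathcal C)=\alpha(\mathcal C)^\nu$, so no cycle is discordant. For any other law, the function $\nu(\alpha):=\log g(\alpha)/\log\alpha$ takes two values $\nu(\alpha)<\nu(\alpha')$. Choose positive integers $i,j$ with $i\log\alpha/(j\log\alpha')$ slightly above one. Then $\alpha^i>(\alpha')^j$ and $g(\alpha)^i<g(\alpha')^j$. Parallel chains of $i$ and $j$ compressors form a discordant cycle, which we join to $r$ by a pipe.

b) Since $g$ is increasing, two compressors cannot make a cycle discordant. Strict convexity of the square gives $g(\alpha)^2<g(\alpha^2)$. Hence two stages of ratio $\alpha$, in parallel with one stage of ratio slightly below $\alpha^2$, form a discordant cycle. ∎

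Small fuel fractions do restore uniqueness under operating restrictions. Fix $\psi_{\min}>0$ and $\rho\ge1$. Call a solution *regular* if its nodal pressures lie in $[\psi_{\min},\rho\psi_{\min}]$ and no gas circulates around a cycle. Define $\bar\alpha:=\prod_\ell\alpha_\ell$ and the total fuel fraction $\kappa:=\prod_\ell\gamma_\ell-1$.

**Theorem 2.** *Consider instances with $q_n\le0$ for all $n\neq r$.*

*a) If $16\,\kappa\rho\,\bar\alpha^3P^4\le1$, there is at most one regular solution.*

*b) For every $\kappa\in(0,0.1]$, there is an instance with at most $\log_2(1/\kappa)+5$ edges, all ratios at most $2$, and two regular solutions for $\rho=5$.*

Part a) is proved in Appendix A and part b) in Section V. For ratios at most $2$ we have $\bar\alpha\le2^P$. For such ratios and $\rho=5$, the smallest instance with two regular solutions therefore has $\Theta(\log(1/\kappa))$ edges.

## IV. Multiplicity and Hardness

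This section uses two compressor types, which are fixed in advance.

**Assumption 1.** The rational pairs $(\alpha_1,\gamma_1)$ and $(\alpha_2,\gamma_2)$ satisfy $\Delta_\alpha:=\alpha_1-\alpha_2>0$ and $\Delta_\gamma:=\gamma_2-\gamma_1>0$.

Both differences may be arbitrarily small.

### A. Building Blocks

A *dipole* is a connected network of pipes with two terminals and fixed injections summing to zero. It *carries* $t$ if an additional $t$ enters at the first terminal and leaves at the second. Its flows are then the unique minimizer of $\sum_\ell a_\ell|\phi_\ell|^3$ under mass balance [2, Sec. IV], and they determine all pressure differences. The drop $F(t)$ from the first terminal to the second is its *characteristic*.

Multiplying the injections by $\lambda>0$ and the frictions by $\mu/\lambda^2>0$ changes the characteristic to $\mu F(t/\lambda)$. When blocks are joined, their injections at a shared node are added. Injections assigned to $r$ are ignored.

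**Lemma 2.** *Given a slope $s>0$, a range $U>0$, and an offset $\tau\ge0$, there is a two-pipe dipole from $m$ to $n$ whose characteristic is strictly increasing and equals $\tau+st$ for $|t|\le U$. For such $t$, its flows are nonnegative and its inner pressure lies in $[\psi_n-sU,\psi_n]$.*

*Proof.* Let $V:=U+2\tau/s$ and $a:=s/(2(U+V))$. Run pipes of friction $a$ from $m$ and from $n$ to an inner node. Inject $V$ at $m$ and $U$ at $n$, and withdraw $U+V$ at the inner node. The flows are $V+t$ and $U-t$, so $F(t)=a\,w(V+t)-a\,w(U-t)$. For $|t|\le U$ this equals $a(U+V)(V-U+2t)=\tau+st$. The inner pressure is then $\psi_n-a(U-t)^2$, and $4aU^2\le sU$. ∎

We call this dipole a *link*. Its offset is zero unless stated.

The next block plays the role of a negative impedance converter. An *inverter* with parameters $(s,U)$ at node $h$ has two new nodes $u_1,u_2$ and consists of:

- compressors $(h,u_1)$ of type 1 and $(h,u_2)$ of type 2, both with friction $s/(4U)$;
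- an injection $(\gamma_1+\gamma_2)U$ at $h$, and a withdrawal $U$ at each $u_i$;
- a connection from $u_1$ to $u_2$, made of an optional dipole called the *load*, followed by a link with slope $s$, range $U$, and offset $\Delta_\alpha\psi_r$.

**Lemma 3.** *Let the load have characteristic $F$ and pressure differences at most $D$ for $|t|\le U$, with $F=0$ and $D=0$ if there is no load. Apart from the constraint $\boldsymbol\psi\ge\mathbf 0$, the states of the inverter correspond one-to-one to the values $t$ with*

$$
|t|\le U,\qquad \Delta_\alpha(\psi_h-\psi_r)=2st+F(t). \tag{5}
$$

*The inverter supplies a net flow $\Delta_\gamma t$ to $h$. If $\psi_h\ge0$, all its pressures are at least $\psi_h-2sU-D$.*

*Proof.* By mass balance, the compressor flows are $U+t$ and $U-t$, where $t$ is carried from $u_1$ to $u_2$. They are nonnegative exactly when $|t|\le U$. The net supply to $h$ is

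$$
(\gamma_1+\gamma_2)U-\gamma_1(U+t)-\gamma_2(U-t)=\Delta_\gamma t.
$$

The compressors give $\psi_{u_1}-\psi_{u_2}=\Delta_\alpha\psi_h-st$. The load and the link give $\psi_{u_1}-\psi_{u_2}=F(t)+\Delta_\alpha\psi_r+st$. Equating the two yields (5).

Finally, $\psi_{u_i}\ge\alpha_i\psi_h-sU\ge\psi_h-sU$. The pressures of the load are within $D$ of $\psi_{u_1}$, and the inner pressure of the link is within $sU$ of $\psi_{u_2}$. ∎

### B. Two Compressors

A single inverter can test whether two characteristics agree.

**Lemma 4.** *Let two dipoles have characteristics $F_1,F_2$ and pressure differences at most $D$ for $|t|\le1$. After rescaling the first, they can be completed by four pipes and one compressor of each type to an instance of (1) whose solutions correspond one-to-one to the points $t\in[-1,1]$ with $F_1(t)=F_2(t)$.*

*Proof.* Place at a node $h$ an inverter with $s=U=1$ and the second dipole as its load. Connect $h$ to $r$ by the first dipole, rescaled with $\lambda=\Delta_\gamma$ and $\mu=1/\Delta_\alpha$, followed by a link of slope $2/(\Delta_\alpha\Delta_\gamma)$ and range $\Delta_\gamma$.

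This connection carries $\Delta_\gamma t$, so $\Delta_\alpha(\psi_h-\psi_r)=F_1(t)+2t$. Condition (5) becomes $|t|\le1$ and $F_1(t)=F_2(t)$.

Set $\psi_r:=(D+2)/\Delta_\alpha+D+3$. All pressures in the connection are then at least $D+3$. By Lemma 3, those in the inverter are positive. ∎

Each characteristic is increasing, yet the difference of two can be very complicated. In the next lemma, a *circuit* computes a polynomial from $t$ through gates that each form a product or a rational affine combination of two earlier values. The proof is in Appendix B.

**Lemma 5.** *Suppose we are given a circuit with $k$ gates computing a nonconstant polynomial $f$, a bound $X\ge1$ on the magnitudes of all its values for $t\in[-1,1]$, and $\delta\in(0,1)$. In polynomial time, one can construct two dipoles with $O(k)$ pipes and numbers $D,c_0>0$ such that the following holds on $[-1,1]$. All flows are nonnegative, all pressure differences are at most $D$, the characteristics are real analytic, and*

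$$
\big|c_0\,(F_1(t)-F_2(t))-f'(t)\big|\le\delta. \tag{6}
$$

**Theorem 3.** *Under Assumption 1, consider instances of (1) with exactly two compressors, one of each type.*

*a) For every $k\ge1$, there is such an instance with $O(k)$ edges whose solution set is finite and has at least $2^k-1$ points. No instance of (1) with $P$ edges has more than $7^{3P}$ isolated solutions, whatever its compressors.*

*b) Deciding whether such an instance is feasible is NP-hard.*

*In the constructed instances, every solution has $\boldsymbol\phi\ge\mathbf 0$.*

*Proof.* a) Let $d=2^k$. The polynomial $f=T_d$ is computed by applying $x\mapsto2x^2-1$ a total of $k$ times. We have $f'(\cos\vartheta)=d\sin(d\vartheta)/\sin\vartheta$. At the $d$ zeros of $T_d$, this derivative alternates in sign and has magnitude at least $d$.

Apply Lemma 5 with $\delta=1/4$. Then $F_1-F_2$ has at least $d-1$ zeros in $[-1,1]$. Being analytic and not identically zero, it has finitely many. Lemma 4 gives the instance.

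For the upper bound, substitute $\psi_n=z_n^2$ for $n\ne r$, and $\phi_\ell=x_\ell^2-y_\ell^2$ with $x_\ell y_\ell=0$. Require $y_\ell=0$ on compressors. Then $w(\phi_\ell)=x_\ell^4-y_\ell^4$. The solution set is thus a continuous image of a real algebraic set defined by equations of degree at most $4$ in at most $3P$ variables. By [16], equations of degree at most $e$ in $m$ real variables define a set with at most $e(2e-1)^{m-1}$ connected components. The bound follows.

b) We reduce from 3SAT with $n$ variables and $m$ clauses of three literals. We may assume that setting all variables true does not satisfy the formula.

Let $K$ be the power of two in $[7m,14m)$. Put $x_0=t$ and $x_i=T_K(x_{i-1})$ for $i=1,\dots,n$. The map $T_K$ sends each of $[\cos(\pi/K),1]$ and $[-1,-\cos(\pi/K)]$ onto $[-1,1]$. Choosing $x_n,\dots,x_0$ backwards shows that every sign pattern of $(x_1,\dots,x_n)$ occurs for some $t\in[-1,1]$ with all $|x_i|\ge\cos(\pi/K)$, $i\geq1$.

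Give a positive literal the value $(1-x_i)/2$ and a negated one the value $(1+x_i)/2$. Let $v(t)\in[0,m]$ be the sum, over the clauses, of the product of their three literal values. Two facts follow.

- If the formula is satisfiable, some $t^*$ has $v(t^*)\le m(1-\cos(\pi/K))/2\le m\pi^2/(4K^2)<1/16$.
- If the assignment making variable $i$ true when $x_i(t)\ge0$ violates a clause, then $v(t)\ge1/8$. This applies at $t=\pm1$, where $x_1=\dots=x_n=1$.

Define

$$
u:=1+\frac{1/16-v}{m}\in(0,2),\qquad f:=t+4u^M,
$$

where $M$ is the least power of two with $8MK^{2n}(1-\frac1{16m})^{M-1}\le\frac12$. This $M$ is polynomially bounded in $m$ and $n$. Hence $f$ has a circuit of polynomial size, with a bound $X$ of polynomial bit length.

Since $|T_K'|\le K^2$ on $[-1,1]$, we have $|u'|\le2K^{2n}$. Wherever $v\ge1/8$, we have $u\le1-\frac1{16m}$, and therefore $|f'-1|\le1/2$ and $4u^M\le1/2$.

If the formula is unsatisfiable, then $f'\ge1/2$ on all of $[-1,1]$. If it is satisfiable, then $f(t^*)\ge3$ while $f(\pm1)\le3/2$. By the mean value theorem, $f'$ then takes a value at least $3/4$ and a value at most $-3/4$.

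Apply Lemma 5 with $\delta=1/4$. The function $F_1-F_2$ has a zero in $[-1,1]$ exactly when the formula is satisfiable, and Lemma 4 completes the reduction. The claim $\boldsymbol\phi\ge\mathbf 0$ follows from Lemmas 2, 3, and 5. ∎

By Corollary 1, part a) is impossible with one compressor. By Remark 1, each type may be realized as a chain. So Theorem 3 also holds with three compressors that all obey (2), for any rational $\epsilon$ and $\theta$. Indeed, the ratios in the proof of Corollary 1b) can be taken from the dense set where $\alpha$ and $\alpha^\theta$ are both rational.

### C. Many Compressors

**Theorem 4.** *Under Assumption 1, let $Q_1,\dots,Q_J$ be polynomials of degree at most two with rational coefficients. One can construct in polynomial time an instance of (1), using only the two compressor types, whose solution set is homeomorphic to*

$$
\{\mathbf x\in[-1,1]^d:\ Q_1(\mathbf x)=\dots=Q_J(\mathbf x)=0\}. \tag{7}
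$$

*Every solution of this instance has $\boldsymbol\phi\ge\mathbf 0$. Deciding feasibility of (1) with these two types is $\exists\mathbb R$-complete.*

The proof is in Appendix C. Every compact real algebraic set defined over $\mathbb Q$ is homeomorphic to a set of the form (7): scale it into the cube and introduce a variable for each monomial. The steady states of one network can thus form a circle, a sphere, or a torus.

**Remark 2.** The binary variables of the MI-SOCP in [1] select flow directions. These are known in Theorems 3 and 4, so the difficulty has a different source. Suppose some polynomial-time constructible MI-SOCP with binary variables were feasible exactly when (1) is. Guessing those variables would then reduce every problem in $\exists\mathbb R$ to the feasibility of a convex SOCP.

**Remark 3.** The instances of this section have many suppliers and finely tuned data. In Theorem 3 the coefficients span an exponential range, so strong NP-hardness is not claimed.

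## V. Numerical Example

This section proves Theorem 2b). Given $\kappa\in(0,0.1]$, define

$$
L:=\frac{4.6}{\kappa(2+0.3\kappa)},\qquad k:=\lceil\log_2L\rceil,\qquad a:=\frac{L}{2^k-1}.
$$

A trunk line joins nodes $r=0,1,\dots,k$ through $k$ electric compressors with ratio $2$ and friction $a$. Node $k+1$ withdraws one unit, and the intermediate nodes have no injection. Two parallel compressors lead from $k$ to $k+1$. The first is electric, with ratio $2$ and friction $1$. The second has ratio $1.5$, friction $2$, and fuel factor $1+\kappa$. In total there are $k+2\le\log_2(1/\kappa)+5$ edges.

If the gas-driven compressor delivers $t\in[0,1]$, the trunk carries $\Phi=1+\kappa t$. Along the trunk, $\psi_i-a\Phi^2$ doubles at every step. The trunk and the parallel pair respectively require

$$
\psi_k=2^k\psi_r-L(1+\kappa t)^2,\qquad \psi_k=2(1-t)^2-4t^2. \tag{8}
$$

The second expression equals $1.58$ at $t=0.1$ and $1.12$ at $t=0.2$. By the choice of $L$, the first also falls by exactly $0.46$ between these points. Both therefore solve (8) for

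$$
\psi_r:=2^{-k}\big(1.58+L(1+0.1\kappa)^2\big).
$$

| | $t$ | Flow on the parallel electric unit | $\psi_k$ | $\psi_{k+1}$ |
|---|---|---|---|---|
| State I | 0.1 | 0.9 | 1.58 | 2.35 |
| State II | 0.2 | 0.8 | 1.12 | 1.60 |

Since $L>22$, we have $1/2<a\Phi^2<1.1$. Each trunk pressure is a convex combination of $a\Phi^2$ and $\psi_k$. All nodal pressures thus lie in $[0.5,2.5]$, and no gas circulates. Both solutions are regular for $\rho=5$. ∎

For $\kappa=0.5\%$, the trunk has nine stations, with $a\approx0.8995$ and $\psi_r\approx0.9017$. Choose units so that the supply pressure is $45$ bar. The same data then allow delivery at about $72.6$ bar and at about $59.9$ bar.

## VI. Conclusions

With fuel proportional to flow, the uniqueness theorem of [1] extends exactly to the networks whose discordant cycles all pass through the reference node. Beyond them, two compressors suffice for exponentially many steady states and for NP-hardness, and many compressors make feasibility $\exists\mathbb R$-complete. It remains open which of these steady states are dynamically stable, whether the two-compressor problem is strongly NP-hard, and whether several steady states arise for the data of operating networks.

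## Appendix

### A. Proof of Theorem 2a)

Scale pressures and frictions so that $\psi_{\min}=1$, and take two regular solutions. Let $y_\ell,\tilde y_\ell$ be their left-hand sides in (1b). Both have magnitude at most $\bar\alpha\rho$. Choose $\mathbf c>\mathbf 0$ as in (4), with $c_\ell=1/(2a_\ell|\phi_\ell|)$ if $\tilde\phi_\ell=\phi_\ell\ne0$. It suffices to show that $\det\mathbf M(\mathbf c)>0$.

The secant slope of $w$ between $x$ and $\tilde x$ lies between $(|x|+|\tilde x|)/2$ and $|x|+|\tilde x|$. Moreover, $a_\ell\phi_\ell^2=|y_\ell|$ and $a_\ell|\phi_\ell\tilde\phi_\ell|=\sqrt{|y_\ell\tilde y_\ell|}$. Hence

$$
\frac{|\phi_\ell|}{2\bar\alpha\rho}\le c_\ell\le\frac{2|\phi_\ell|}{|y_\ell|}\qquad\text{whenever }\phi_\ell\ne0. \tag{9}
$$

Direct every cycle so that $\alpha(\mathcal C)\ge1$. Let $\omega(\mathcal B)$ be the magnitude of the term of $\mathcal B$ in (3), without the factor $m_{\mathcal B}$. Let $\omega_j$ be the sum of $\omega(\mathcal B)$ over the bases with $j$ cycles. Fix a basis $\mathcal B$ with $\omega(\mathcal B)>0$ that contains a cycle $\mathcal C$, and put $\Phi:=\max_{\ell\in\mathcal C}|\phi_\ell|$. We exchange an edge $e\in\mathcal C$ for an edge $e'\notin\mathcal B$.

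*Choice of $e$.* Applying (1b) around $\mathcal C$ from a node $i$ expresses $(\alpha(\mathcal C)-1)\psi_i$ as a combination of the $y_\ell$, $\ell\in\mathcal C$, with coefficients of magnitude at most $\bar\alpha$. So some $e\in\mathcal C$ has $|y_e|\ge(\alpha(\mathcal C)-1)/(\bar\alpha P)>0$. By (9),

$$
c_e(\alpha(\mathcal C)-1)\le2\bar\alpha P\,\Phi .
$$

*Choice of $e'$.* Count the fuel as a withdrawal at the compressor inlets. Then $\boldsymbol\phi$ is an acyclic flow whose only source is $r$, so it decomposes into at most $P$ path flows starting at $r$. One of them reaches $\mathcal C$ and has value at least $\Phi/P$. This path contains an edge $e'$ with exactly one endpoint in the component of $\mathcal C$ in $(\mathcal N,\mathcal B)$. By (9),

$$
c_{e'}\ge\Phi/(2\bar\alpha\rho P).
$$

Replacing $e$ by $e'$ gives a basis $\mathcal B'$ whose cycles are those of $\mathcal B$ other than $\mathcal C$. Since $|\gamma(\mathcal C)-1|\le\kappa$, we get $\omega(\mathcal B)\le4\kappa\rho\bar\alpha^2P^2\,\omega(\mathcal B')$. Each $\mathcal B'$ arises from at most $P^2$ bases, so

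$$
\omega_j\le4\kappa\rho\bar\alpha^2P^4\,\omega_{j-1}\le\frac{\omega_{j-1}}{4\bar\alpha}.
$$

Lemma 1 now yields

$$
\det\mathbf M(\mathbf c)\ge\omega_0-\bar\alpha(1+\kappa)\sum_{j\ge1}\omega_j\ge\omega_0\Big(1-\frac{1+\kappa}{3}\Big)>0. \qquad ∎
$$

### B. Proof of Lemma 5

Each step of the computation is carried out at a much smaller scale than the previous one, so that it barely disturbs its inputs. Reciprocity then makes the last step visible at the terminals. The proof has four steps.

*Step 1: Normal form.* With $Y:=2X+1$, a product of two circuit values can be written as

$$
xy=\tfrac14(x+y+Y)^2-\tfrac14(x-y+Y)^2-Yy.
$$

Both squared quantities lie in $[1,4X+1]$. The circuit thus becomes a recursion $z_0=t$ and

$$
z_i=b_i+\sum_{j<i}W_{ij}\,\sigma_j(z_j),\qquad i=1,\dots,n,
$$

with $z_n=f(t)$. Both $n$ and the number of nonzero $W_{ij}$ are $O(k)$. Each $\sigma_j$ is the identity or the square, and $\sigma_0,\sigma_n$ are the identity. Whenever $\sigma_j$ is the square, $z_j\ge1$. After absorbing steps with a zero row into later constants $b_i$, we may assume that every row $i\ge1$ of $\mathbf W$ is nonzero.

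Add a parameter $\beta\in[0,1]$ to $b_n$, and set $\mathbf b:=(t,b_1,\dots,b_{n-1},b_n+\beta)^\top$. Let $\mathbf z^\circ(t,\beta)$ be the solution of $\mathbf z=\mathbf b+\mathbf W\boldsymbol\sigma(\mathbf z)$. With $R:=4X+3$, we have $|z_i^\circ|\le R-1$. Define

$$
\Omega:=1+\sum_{i,j}|W_{ij}|,\qquad \Lambda:=8R\Omega,\qquad \zeta:=\frac{\delta}{\Lambda^{2n}},\qquad \eta:=\frac{\zeta}{16R^2\Omega\Lambda^n}.
$$

*Step 2: The dipole.* Create nodes $i^+$ and $i^-$ for $i=0,\dots,n$, with terminals $0^+$ and $0^-$. All links below have range $U:=2\Omega R^2$.

- Join $i^+$ to $i^-$ by a pipe of friction $\eta^{-i}$ if $\sigma_i$ is the square, and by a link of slope $1$ otherwise.
- For each $W_{ij}\ne0$, add two links of slope $1/(2\eta^{i-j}|W_{ij}|)$. They join $j^\pm$ to $i^\pm$ if $W_{ij}>0$, and $j^\mp$ to $i^\pm$ if $W_{ij}<0$.
- For $i\ge1$, inject $\eta^i$ times the $i$-th entry of $\mathbf b$ at $i^+$, and the opposite amount at $i^-$.

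This network is connected and balanced. We look for a state in which $\eta^iz_i$ is carried from $i^+$ to $i^-$ and, up to a common constant,

$$
\psi_{i^\pm}=\pm\eta^ip_i/2,\qquad p_i:=\sigma_i(z_i).
$$

This obeys the law of the element between $i^+$ and $i^-$, provided $|z_i|\le R$ and, at squaring steps, $z_i\ge0$. If all $|z_i|\le R$, every link is within its range. The flow into $i^+$ is then

$$
\eta^i\big(W_{ij}p_j-\eta^{i-j}|W_{ij}|p_i\big)\quad\text{from pair } j<i,
$$

$$
\eta^i\big(\eta^{2(j-i)}W_{ji}p_j-\eta^{j-i}|W_{ji}|p_i\big)\quad\text{from pair } j>i.
$$

The flows into $i^-$ are the negatives of these. Mass balance at all nodes is therefore equivalent to

$$
\mathbf z=\mathbf b+(\mathbf W+\mathbf E)\boldsymbol\sigma(\mathbf z), \tag{10}
$$

where $\mathbf E$ is upper triangular with

$$
E_{ij}=\eta^{2(j-i)}W_{ji}\quad(j>i),\qquad E_{ii}=-\sum_{j<i}\eta^{i-j}|W_{ij}|-\sum_{j>i}\eta^{j-i}|W_{ji}|.
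$$

*Step 3: Solving (10).* Use the norm $\|\mathbf z\|:=\max_i|z_i|\Lambda^{-i}$ and its induced matrix norm. The matrix $\mathbf W$ is strictly lower triangular, and the absolute row sums of $\mathbf E$ are at most $2\eta\Omega$. Hence

$$
\|\mathbf W\|\le\frac\Omega\Lambda=\frac1{8R},\qquad\|\mathbf E\|\le2\eta\Omega\Lambda^n=\frac{\zeta}{8R^2}.
$$

On the ball $\|\mathbf z-\mathbf z^\circ\|\le\zeta$, we have $|z_i-z_i^\circ|\le1$. So the provisos of Step 2 hold there, along with $|\sigma_i|\le R^2$ and $|\sigma_i'|\le2R$.

The right-hand side of (10) is $\frac12$-Lipschitz on this ball and moves its center by at most $\zeta/8$. It therefore has a unique fixed point $\mathbf z(t,\beta)$ in the ball, and $\|\mathbf z-\mathbf z^\circ\|\le\zeta/4$.

Put $\mathbf K:=\mathbf W+\mathbf E$ and $\mathbf S:=\operatorname{diag}(\sigma_i'(z_i))$. The fixed point is interior and $\|\mathbf K\mathbf S\|\le\frac12$. By the implicit function theorem, it is real analytic in $(t,\beta)$.

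The state of a dipole is unique, so we have found it, and the characteristic is $p_0(t,\beta)$. All pipe flows are nonnegative. By Lemma 2, the pressure differences are at most $D:=R^2+Us_{\max}$, where $s_{\max}$ is the largest slope used. All data have polynomial bit length for $\beta\in\{0,1\}$.

*Step 4: Reciprocity.* Differentiating (10) gives $d\mathbf p=\mathbf J\,d\mathbf b$, where

$$
\mathbf J:=\mathbf S(\mathbf I-\mathbf K\mathbf S)^{-1}=\sum_{m\ge0}\mathbf S(\mathbf K\mathbf S)^m .
$$

Let $\mathbf H:=\operatorname{diag}(\eta^{2i})$. By the formula for $\mathbf E$, the matrix $\mathbf H\mathbf K$ is symmetric. Since $\mathbf H$ commutes with $\mathbf S$, so is $\mathbf H\mathbf J$. Thus $\partial p_0/\partial\beta=J_{0n}=\eta^{2n}J_{n0}$.

Let the two dipoles be those with $\beta=1$ and $\beta=0$, and set $c_0:=\eta^{-2n}$. Then

$$
c_0\,(F_1(t)-F_2(t))=\int_0^1J_{n0}(t,\beta)\,d\beta. \tag{11}
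$$

Since $\sigma_n$ is the identity, $J_{n0}$ is the $(n,0)$ entry of $(\mathbf I-\mathbf K\mathbf S)^{-1}$. Likewise, $f'(t)$ is the $(n,0)$ entry of $(\mathbf I-\mathbf W\mathbf S^\circ)^{-1}$, where $\mathbf S^\circ:=\operatorname{diag}(\sigma_i'(z_i^\circ))$. We have $\|\mathbf S-\mathbf S^\circ\|\le\zeta\Lambda^n/2$, so

$$
\|\mathbf K\mathbf S-\mathbf W\mathbf S^\circ\|\le\frac{\zeta}{4R}+\frac{\zeta\Lambda^n}{16R}\le\frac{\zeta\Lambda^n}{4}.
$$

Both inverses have norm at most $2$, so they differ by at most $\zeta\Lambda^n$ in norm. Their $(n,0)$ entries then differ by at most $\zeta\Lambda^{2n}=\delta$. Together with (11), this proves (6). ∎

### C. Proof of Theorem 4

We first realize a symmetric linear map, then the gradient of a cubic, and finally the set (7).

*Step 1: Linear maps.* Write $p_i:=\psi_i-\psi_r$. Given $g_i,R_i>0$, attach to node $i$ an inverter without load, with $s=\Delta_\alpha\Delta_\gamma/(2g_i)$ and $U=g_iR_i/\Delta_\gamma$. By Lemma 3, it enforces $|p_i|\le R_i$ and supplies $g_ip_i$ to node $i$.

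Let $\mathbf Z$ be a rational symmetric matrix with nonnegative off-diagonal entries, indexed by a set of *signal nodes* with given bounds $R_i$. Build the following network.

- For each pair $i\ne j$ with $Z_{ij}>0$, add a link of slope $1/Z_{ij}$ and range $Z_{ij}(R_i+R_j)$.
- Join each $i$ to $r$ by a link of slope $1/c_i$ and range $c_iR_i$, where $c_i:=1+|Z_{ii}|$.
- Attach to each $i$ the above inverter, with $g_i:=Z_{ii}+c_i+\sum_{j\ne i}Z_{ij}>0$.

The bounds $|p_i|\le R_i$ and the monotonicity in Lemma 2 keep every link within its range. The net flow into node $i$ from these blocks is thus

$$
\sum_{j\neq i}Z_{ij}(p_j-p_i)-c_ip_i+g_ip_i=(\mathbf Z\mathbf p)_i .
$$

By Lemmas 2 and 3, every pressure is at least $\psi_r-\max_iR_i-2\max(sU)$, where the last maximum is over all links. The subtracted amount does not depend on $\psi_r$. Choosing $\psi_r$ larger than it makes the constraint $\boldsymbol\psi\ge\mathbf 0$ redundant.

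*Step 2: Critical points of cubics.* Let $G(\boldsymbol\xi)$ be a rational polynomial of degree at most three, considered on the cube $|\xi_j|\le1$. Call a sum of at most three variables, with repetitions allowed, a *short form*. The identities

$$
6xyz=(x+y+z)^3-(x+y)^3-(x+z)^3-(y+z)^3+x^3+y^3+z^3,
$$

$$
2xy=(x+y)^2-x^2-y^2
$$

express cubic and quadratic monomials through powers of short forms.

Let $L$ be a short form and $\lambda\ne0$. Since $|L|\le3$, the function $|\lambda|\,|L+3\operatorname{sgn}\lambda|^3$ differs from $\lambda L^3$ on the cube by a polynomial of degree at most two. Treating the cubic terms first, we can therefore write, in polynomial time,

$$
G=\sum_{k\in\mathcal K_3}\frac{\mu_k}{3}|L_k+d_k|^3+\sum_{k\in\mathcal K_2}\frac{\nu_k}{2}L_k^2+\sum_jb_j\xi_j+\text{const}
$$

on the cube. Here $\mu_k>0$, $d_k=\pm3$, $\nu_k\ne0$, and the $L_k=\sum_jL_{kj}\xi_j$ are short forms.

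Create one signal node for each variable $j$ and each index $k$, and identify $p_j$ with $\xi_j$. All entries of $\mathbf Z$ not specified below, up to symmetry, are zero.

- For $k\in\mathcal K_3$, set $Z_{kj}=\mu_kL_{kj}$ and $R_k=36$. Inject $\mu_kd_k$ at $k$, and join $k$ to $r$ by a pipe of friction $\mu_k^{-2}$. This pipe carries $\mu_k(L_k+d_k)$ toward $r$, so $p_k=w(L_k+d_k)$. Orient it toward $r$ if $d_k>0$, and away from $r$ otherwise.
- For $k\in\mathcal K_2$, set $Z_{kj}=|\nu_k|L_{kj}$, $Z_{kk}=-\nu_k$, and $R_k=3$. Mass balance gives $p_k=\operatorname{sgn}(\nu_k)L_k$.
- For each variable $j$, set $R_j=1$ and inject $b_j$.

The bounds $|p_k|\le R_k$ hold automatically on the cube. Mass balance at the variable node $j$ reads

$$
0=\sum_{k\in\mathcal K_3}\mu_kL_{kj}\,w(L_k+d_k)+\sum_{k\in\mathcal K_2}\nu_kL_{kj}L_k+b_j=\frac{\partial G}{\partial\xi_j}.
$$

All flows are nonnegative, and all flows and pressures are continuous functions of $\boldsymbol\xi$. Conversely, $\boldsymbol\xi$ is read off the pressures. The solution set is thus homeomorphic to the set of zeros of $\nabla G$ in the cube.

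*Step 3: Quadratic systems.* Take $\boldsymbol\xi=(\mathbf x,\mathbf y,z)$ and

$$
G:=\sum_{j=1}^Jy_jQ_j(\mathbf x)+z\sum_{j=1}^Jy_j^2+\frac{z^3}{3}.
$$

The equation $\partial G/\partial z=\sum_jy_j^2+z^2=0$ forces $\mathbf y=\mathbf 0$ and $z=0$. Then $\nabla_{\mathbf x}G$ vanishes and $\partial G/\partial y_j=Q_j(\mathbf x)$. So the zeros of $\nabla G$ in the cube are the points $(\mathbf x,\mathbf 0,0)$ with $\mathbf x$ in (7).

By [17], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$. An affine change of variables puts such a system in the form (7), which proves hardness. Membership in $\exists\mathbb R$ follows from the polynomial description of (1) in the proof of Theorem 3a). ∎
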